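# Hierarchical Overlapping Clustering on Graphs: Better Algorithms and the Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Chen, Long and Fan (2025) introduced a cost function for hierarchical overlapping clustering. They approximated its dual within $\frac{2}{3\sqrt6}-o(1)\approx0.272$, both for two overlapping clusters and for hierarchies of any width $k$. We determine how well the width-$k$ problem can be approximated as $k$ grows. A deterministic polynomial-time algorithm achieves the factor $1-\frac{2/3+o(1)}{\sqrt k}$, and under the Small-Set Expansion Hypothesis this is optimal, including the constant $2/3$. Up to an additive $3/n$, the factor is $11/18$ for $k=2$ and at least $2/3$ for every $k\ge3$. For two overlapping clusters, we give a randomized $2/3$-approximation.

## 1. Introduction

Communities in a network are often nested, and they often share members. Hierarchical overlapping clustering (HOC) models both features by replacing the cluster tree with a directed acyclic graph. Pan et al. (2025) extended Dasgupta's cost to this setting. Their primal problem $k$-HOC-P minimizes the cost over hierarchies of width at most $k$. The dual problem $k$-HOC-D maximizes the saving over the trivial cost $nw(E)$. The problem 2-OC-D is the dual for a single split into two overlapping clusters.

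Their main result (Theorems 3.1 and 3.6 of that paper) is the factor $\frac{2}{3\sqrt6}-\Theta(\frac{1+\epsilon}{n})$ for both dual problems. This guarantee does not grow with $k$. For 2-OC-D, they also show that no comparison with $nw(E)$ can do better. We improve both theorems, as follows.

(1) **Approximation for $k$-HOC.** We give a deterministic $(a_k-3/n)$-approximation for $k$-HOC-D (Theorem 3.3). Here $a_2=11/18$, $a_k\ge2/3$ for all $k\ge3$, and
$$a_k=1-\frac{2/3+o(1)}{\sqrt k}.$$
The same output approximates $k$-HOC-P within $O(\sqrt k)$ (Corollary 3.5). Pan et al. left the primal problem open for $k>2$.

(2) **Matching hardness.** Under the Small-Set Expansion Hypothesis (SSEH), it is NP-hard to beat $1-\frac{2/3-o(1)}{\sqrt k}$ for $k$-HOC-D, or $\sqrt k/\mathrm{polylog}\,k$ for $k$-HOC-P (Theorem 4.1).

(3) **Approximation for 2-OC.** We obtain the factor $2/3$ for 2-OC-D (Theorem 3.2) by comparing with the optimum itself.

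### 1.1. Related work

**Hierarchical and overlapping clustering.** Moseley & Wang (2017) introduced the dual of the cost of Dasgupta (2016) and obtained the factor $1/3$. Algorithms based on Max-Uncut Bisection raise it to $0.4246$ (Ahmadian et al., 2019) and $0.585$ (Alon et al., 2020). These two ratios are relative to the best tree, so they do not transfer to HOC. The familiar random-tree argument does transfer: a random caterpillar has width one and gives $1/3$ for $k$-HOC-D. Apart from this observation, we know of no earlier improvement on Pan et al. (2025).

**Orderings and designs.** Our lower bound uses the density decomposition of Sidney (1975) and Fujishige (1980). Farhadi et al. (2021) use such decompositions for linear ordering problems. They also study minimum latency vertex cover, which is essentially the width-one primal problem. The pair coverings we use are classical (Mills, 1979; Füredi, 1990). Using a projective plane to make every two parties meet is the idea behind the quorum systems of Maekawa (1985).

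**Semidefinite programming and expansion.** We use the rounding of Raghavendra & Tan (2012) and a hardness theorem of Raghavendra, Steurer & Tulsiani (2012) as black boxes. Our reduction follows the classical route from isoperimetry to a logarithmic Sobolev inequality (Ledoux, 1994; Houdré, 2001), and from there to hypercontractivity (Gross, 1975; Diaconis & Saloff-Coste, 1996). We need versions with additive errors, which we prove. Barak et al. (2012) give a different link between small-set expansion and hypercontractivity.

## 2. The cost function and two lower bounds

**Preliminaries.** Let $G=(V,E,w)$ have $n\ge3$ vertices, positive weights and total weight $W=w(E)>0$. For $S\subseteq V$, let $w(S)$ be the weight of the edges inside $S$ and $\mathrm{cut}(S)$ the weight of those leaving it. Put $\mathrm{vol}(S)=2w(S)+\mathrm{cut}(S)$, the sum of the degrees in $S$. The next two definitions are from Pan et al. (2025).

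**Definition 2.1** (HOC graph). An HOC graph $D$ is a directed acyclic graph whose arcs go from children to parents. It has a unique sink, the root. Its sources, the leaves, are the vertices of $G$. The parents of each node form an antichain. We write $V(N)$ for the set of leaves below a node $N$. The *width* of $D$ is the largest size of an antichain of non-leaf nodes.

**Definition 2.2** (cost). Let $M_{uv}$ be the set of minimal common ancestors of $u$ and $v$. Let $\alpha_{u,N}$ be the probability that a walk from $u$, moving to a uniformly random parent at each step, visits $N$. Define
$$c_{uv}=\frac{\sum_{N\in M_{uv}}\alpha_{u,N}\alpha_{v,N}|V(N)|}{\sum_{N\in M_{uv}}\alpha_{u,N}\alpha_{v,N}},\qquad H^D(G)=\sum_{uv\in E}w(u,v)\,c_{uv}.$$

These are the uniform belonging factors that Pan et al. use in their algorithms. Our lower bounds use only that $c_{uv}$ is an average of the sizes $|V(N)|$ over $M_{uv}$, so they hold for other belonging factors too.

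**Primal and dual versions.** Over HOC graphs of width at most $k$, the problem $k$-HOC-P minimizes $H^D(G)$, and $k$-HOC-D maximizes $nW-H^D(G)$. The problem 2-OC-D asks for a partition $(A,B,C)$ of $V$, with overlap $B$, that maximizes
$$\Big(w(A\cup B)-\tfrac12w(B)\Big)|C|+\Big(w(B\cup C)-\tfrac12w(B)\Big)|A|.\tag{1}$$

**Lemma 2.3.** Let $g(t)$ be the largest weight of the edges lying inside at least one of $k$ vertex sets, each of size at most $t$. Every $D$ of width at most $k$ satisfies $H^D(G)\ge\int_0^n(W-g(t))\,dt$.

*Proof.* Among the non-leaf nodes with at most $t$ leaves, the maximal ones form an antichain, so there are at most $k$ of them. An edge with $c_{uv}\le t$ has a common ancestor with at most $t$ leaves, and so lies below one of them. Hence the edges with $c_{uv}>t$ weigh at least $W-g(t)$. Integrate over $t$. $\square$

**Layers.** Set $U_0=\emptyset$. While $U_{i-1}\ne V$, let the layer $V_i$ be a nonempty set $X\subseteq V\setminus U_{i-1}$ maximizing
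$$\frac{w(U_{i-1}\cup X)-w(U_{i-1})}{|X|},$$
and put $U_i=U_{i-1}\cup V_i$. Each step is a densest-subgraph computation, solvable by maximum flows (Gallo et al., 1989).

An edge *belongs to layer $i$* if it lies inside $U_i$ but not inside $U_{i-1}$. Let $w_i$ be the weight of these edges, and put
$$n_i=|V_i|,\qquad s_i=|U_{i-1}|,\qquad \Lambda=\sum_iw_i\Big(s_i+\frac{n_i}2\Big).$$

**Lemma 2.4.** We have $\Lambda\le nW/2$, and every $D$ of width at most $k$ satisfies $H^D(G)\ge\Lambda/k$.

*Proof.* The densities $w_i/n_i$ are nonincreasing, since otherwise $V_i\cup V_{i+1}$ would be a better choice than $V_i$. Let $F$ interpolate the points $(|U_i|,w(U_i))$ linearly. Then $F$ is concave and nondecreasing, and
$$\Lambda=\int_0^n(W-F(t))\,dt\le nW/2.$$

For any $S$, the edges inside $S$ that belong to layer $i$ weigh at most
$$w(U_{i-1}\cup(S\cap V_i))-w(U_{i-1})\le|S\cap V_i|\,\frac{w_i}{n_i}.$$
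Since the densities are nonincreasing, summing gives $w(S)\le F(|S|)$. Applied to a union of $k$ sets, this gives $g(t)\le F(kt)$ for $t\le n/k$. By Lemma 2.3,
$$H^D(G)\ge\int_0^{n/k}(W-F(kt))\,dt=\Lambda/k.\qquad\square$$

## 3. Algorithms for the dual problems

### 3.1. A $2/3$-approximation for 2-OC

In this subsection we scale the weights so that $W=1$.

**Fact 3.1** (Raghavendra & Tan, 2012, Theorem 4.6 and Sections 5.1–5.3). Fix $\epsilon>0$. Let $0\le s\le n$, and let $\Psi(S)=\sum_{uv}w(u,v)\psi(1_S(u),1_S(v))$ with $|\psi|\le1$. In polynomial time one can compute a Lasserre solution for the constraint $|S|=s$, of value at least $\max_{|S|=s}\Psi(S)-\epsilon$, and round it to a random set $S$ such that:

1. each vertex lies in $S$ with the probability that the solution assigns;
2. $\mathbb E\big||S|-s\big|\le\epsilon n$;
3. each pair is separated with probability at least $0.85$ times the probability that the solution assigns.

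Their proof of item 3 is computer-assisted and concerns a single pair of vectors. Negating one vector flips both its local variable and its rounded value. So item 3 also holds with "separated" replaced by "not separated".

Put $\delta=0.075$. For $x\in[0,1]$, define
$$\Psi_x(S)=(1-x-\delta)\,w(S)+(x-\delta)\,w(V\setminus S),$$
$$\Psi'_x(S)=\frac{1-x}4\big(1+w(S)+(1-\delta)\,\mathrm{cut}(S)\big).$$

> **Algorithm 1** (2-OC). If $n<10^5$, try all partitions. Otherwise set $\epsilon=10^{-5}$ and return the best of the following candidates.
>
> (a) Put each vertex independently in $A$ or $C$ with probability $1/\sqrt6$ each, and in $B$ otherwise.
>
> (b) For each $s$, apply Fact 3.1 to $\Psi_{s/n}$ and take $(S,\emptyset,V\setminus S)$.
>
> (c) For each $s$, apply Fact 3.1 to $\Psi'_{s/n}$ and take $B=S$. Split the other vertices between $A$ and $C$ by fair coins.

**Theorem 3.2.** Algorithm 1 runs in polynomial time, and its expected value is at least $2/3$ of the optimum of 2-OC-D.

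Candidate (a) uses the proportions of Pan et al. and suffices when the optimum is small. Candidate (b) is good when few edges touch the optimal overlap, and candidate (c) is good when many do. Appendix A gives a convex combination of the candidates that earns two thirds of the optimal contribution on every type of edge.

### 3.2. An approximation algorithm for $k$-HOC

**Templates.** A template consists of a finite set of labels, a probability distribution on it, and at most $k$ sets of labels called blocks. We use the following templates, where $r_k$ is the probability of each block.

| $k$ | Probabilities of labels $1,2,\dots$ | Blocks | $r_k$ |
|---|---|---|---|
| 2 | $(1,2,1)/4$ | 12, 23 | $3/4$ |
| 3 | $(1,1,1)/3$ | 12, 13, 23 | $2/3$ |
| 4 | $(2,1,1,1)/5$ | 12, 13, 14, 234 | $3/5$ |
| 5 | $(1,1,3,2,2)/9$ | 123, 145, 245, 34, 35 | $5/9$ |
| 6 | $(1,1,1,1)/4$ | all six pairs | $1/2$ |
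| $\ge7$ | uniform on a projective plane of order $q$ | its lines | $\frac{q+1}{q^2+q+1}$ |

In the last row, $q$ is the largest prime with $q^2+q+1\le k$. By the prime number theorem, $r_k=(1+o(1))/\sqrt k$. For $k\ge3$, any two labels lie in a common block.

> **Algorithm 2** ($k$-HOC).
>
> 1. Compute the layers $V_1,V_2,\dots$.
> 2. Give each vertex an independent label from the template, and draw an independent uniform permutation $\pi$ of $V$.
> 3. Sort the vertices by layer, breaking ties by $\pi$. If $k=2$, move the vertices with label 2 to the end of their layer, keeping their order.
> 4. For each block, list the vertices with labels in that block in sorted order, as $v_1,\dots,v_h$. Create a chain $N_1\to\dots\to N_h\to\text{root}$ of new nodes, and add the arcs $v_j\to N_j$.

The output is an HOC graph. The parents of a leaf lie in different chains and are incomparable, and every other non-root node has one parent. There are at most $k$ chains, so the width is at most $k$.

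**Theorem 3.3.** Algorithm 2 can be made deterministic, with running time polynomial in the input size and $k$. It then approximates $k$-HOC-D within $a_k-3/n$, where
$$a_2=\frac{11}{18},\qquad a_k=\frac{1-\frac23r_k}{1-\frac1{2k}}\quad(k\ge3).$$
In particular, $a_k\ge2/3$ for all $k\ge3$, and $a_k=1-\frac{2/3+o(1)}{\sqrt k}$.

*Proof.* **The cost of an edge.** If no chain contains both $u$ and $v$, then $c_{uv}=n$. Otherwise $M_{uv}$ has one node in each chain containing both, namely the node where the later endpoint enters. For every chain node $N$ above $u$, the factor $\alpha_{u,N}$ is the reciprocal of the number of parents of $u$. So all nodes of $M_{uv}$ get equal weight, and
$$c_{uv}=2+\sum_{x\ne u,v}\phi_{uvx}.\tag{2}$$
Here $\phi_{uvx}$ is the fraction of the common chains in which $x$ appears before the later endpoint. We set $\phi_{uvx}=1$ if there is no common chain. The set of common chains depends only on the labels of $u$ and $v$.

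**The case $k\ge3$.** Let $uv$ belong to layer $i$. A common chain always exists. Given the labels of $u$ and $v$, the vertex $x$ joins each common chain with probability $r_k$, independently of the order.

The probability that $x$ precedes the later endpoint is $1$ for $x\in U_{i-1}$, at most $2/3$ for $x\in V_i$, and $0$ otherwise. Thus $\mathbb E\,c_{uv}\le2+r_k(s_i+\frac23n_i)$, and
$$\mathbb E\,H^D(G)\le2W+\tfrac43r_k\Lambda.\tag{3}$$

**The case $k=2$.** Again let $uv$ belong to layer $i$. With probability $1/8$ the endpoints have labels 1 and 3. This event contributes at most $n/8$ to the expectation of the sum in (2). The complementary event contributes $\frac78\cdot\frac34=\frac{21}{32}$ for each $x\in U_{i-1}$, and nothing for $x\notin U_i$.

For $x\in V_i$, first suppose that both endpoints lie in $V_i$. The cases are as follows.

| Labels of the endpoints | Probability | Conditional mean of $\phi_{uvx}$ |
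|---|---|---|
| both 1, or both 3 | $1/8$ | $\frac14\cdot\frac23=\frac16$ |
| exactly one is 2 | $1/2$ | $\frac14+\frac12\cdot\frac12=\frac12$ |
| both 2 | $1/4$ | $\frac14+\frac12\cdot\frac23=\frac7{12}$ |

The total contribution is $5/12$. Moving one endpoint to an earlier layer can only decrease it. Since $\frac{21}{32}<\frac56$, we obtain
$$\mathbb E\,H^D(G)\le2W+\tfrac18nW+\tfrac56\Lambda.\tag{4}$$

**Derandomization.** Each $\phi_{uvx}$ depends only on the labels of three vertices and their relative order in $\pi$. Fix the labels one at a time, and then the positions of $\pi$ from first to last. The conditional expectation of $H^D(G)$ can be computed in polynomial time at each step, and we make a choice that does not increase it. The resulting $D$ satisfies (3) or (4) without the expectation.

**The ratio.** Put $y=\Lambda/(nW)$. By Lemma 2.4, $y\le1/2$ and the dual optimum is at most $(1-y/k)nW$. Since $1-y/k\ge3/4$, the term $2W$ lowers the ratio by at most $3/n$. Without that term, the ratio is at least
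$$\frac{1-\frac43r_ky}{1-y/k}\quad(k\ge3),\qquad\frac{\frac78-\frac56y}{1-y/2}\quad(k=2).$$
Both expressions decrease in $y$, because $r_k\ge1/k$ and $\frac56>\frac7{16}$. At $y=1/2$ they equal $a_k$.

Finally, $a_3,a_4,a_5,a_6$ equal $\frac23,\frac{24}{35},\frac{170}{243},\frac8{11}$. For $k\ge7$ we have $r_k\le3/7$, so $a_k\ge5/7$. $\square$

**Remark.** For $k\ge3$, one can treat all of $V$ as a single layer. By (2), the expected dual value is then $(1-\frac23r_k)(n-2)W$, while no solution exceeds $(n-2)W$. So the factor $1-\frac23r_k$ needs no additive loss, and its randomized version never reads the edges.

The asymptotic factor cannot be improved by comparison with $nW$.

**Proposition 3.4.** On the unweighted complete graph, every $D$ of width at most $k$ has dual value at most $\big(1-\frac2{3\sqrt k}\big)nW$.

*Proof.* Here $g(tn)\le kt^2W$. Lemma 2.3 gives $H^D(G)\ge nW\int_0^{1/\sqrt k}(1-kt^2)\,dt=\frac{2nW}{3\sqrt k}$. $\square$

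**Corollary 3.5.** For $k\ge3$, the deterministic Algorithm 2 approximates $k$-HOC-P within $1+\frac43kr_k=(\frac43+o(1))\sqrt k$.

*Proof.* Both $2W$ and $\Lambda/k$ are lower bounds on the primal optimum. Apply (3). $\square$

## 4. Matching hardness for $k$-HOC

SSEH (Raghavendra & Steurer, 2010) states that for every $\eta>0$ there is $\delta>0$ for which the following two kinds of regular graph are NP-hard to distinguish. In the first, some set containing a $\delta$ fraction of the vertices has edge expansion at most $\eta$. In the second, every such set has edge expansion at least $1-\eta$.

**Theorem 4.1.** Assume SSEH. For every sufficiently large fixed $k$, it is NP-hard to distinguish the following cases for a weighted graph $G$.

- **Yes:** some $D$ of width at most $k$ has $H^D(G)\le\frac{(\ln k)^{O(1)}}k\,nW$.
- **No:** every $D$ of width at most $k$ has $H^D(G)\ge\frac{2/3-o(1)}{\sqrt k}\,nW$.

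Here $o(1)$ tends to zero as $k\to\infty$. Consequently it is NP-hard to approximate $k$-HOC-D better than $1-\frac{2/3-o(1)}{\sqrt k}$, or $k$-HOC-P better than $\sqrt k/(\ln k)^{O(1)}$.

The reduction has two steps. We first run a random walk on a hard expansion instance, until in the No case small sets contain about as little weight as in a complete graph. In the Yes case the walk still ends in its starting part with probability $1/\mathrm{polylog}\,k$. We then take a tensor power, so that almost every edge stays within a part in some coordinate.

We view a weighted graph on $\Omega$ as a symmetric distribution $Q$ on $\Omega^2$, with marginal $\mu$ and random-walk operator $K$. Norms, inner products and expectations of functions refer to $\mu$.

**Fact 4.2** (Raghavendra, Steurer & Tulsiani, 2012, Theorem 3.5). Assume SSEH. For all $q\in\mathbb N$ and $\varepsilon,\gamma>0$, it is NP-hard to distinguish the following cases.

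- **Yes:** $\Omega$ has a partition $S_1,\dots,S_q$ with $\mu(S_l)=1/q$ and $Q(S_l\times\bar S_l)\le(\varepsilon+o(\varepsilon))/q$ for all $l$.
- **No:** every $S\subseteq\Omega$ has $Q(S\times\bar S)\ge\Pr[X\ge z>Y]-\gamma$. Here $X,Y$ are standard Gaussians with correlation $1-\varepsilon/2$, and $\Pr[X\ge z]=\mu(S)$.

Put $L=(I-K)/\varepsilon$. The next lemma is proved in Appendix B.

**Lemma 4.3.** There is an absolute constant $C_0>0$ with the following property. Let $1<p<2$ and $0<\xi<1$, and put $T=\frac{C_0}2\ln\frac1{p-1}$. Suppose that $\varepsilon$ is small enough in terms of $p$ and $\xi$, and that $\gamma=\varepsilon$. Then, in the No case, all $f,g:\Omega\to[0,1]$ satisfy
$$\langle g,e^{-TL}f\rangle\le\|f\|_p\|g\|_p+\xi.$$

*Proof of Theorem 4.1.* Set
$$p=1+\frac1{\ln^2k},\qquad m=\big\lceil(\ln k)^{2C_0+1}\big\rceil,\qquad q=\lfloor k/m\rfloor,\qquad\xi=k^{-3}.$$
Choose a rational $\varepsilon=\gamma$ small enough for Lemma 4.3, and small enough that the Yes bound in Fact 4.2 is at most $2\varepsilon/q$. All these parameters depend only on $k$.

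**Construction.** Let $R(x,y)=\mu(x)\,e^{-TL}(x,y)$. This is a symmetric distribution with marginal $\mu$. It describes the endpoints of a walk with a Poisson$(T/\varepsilon)$ number of steps.

Replace the Poisson law by a finitely supported rational law within total variation distance $\xi$. This gives a polynomial-time computable symmetric distribution $\tilde R$ with marginal $\mu$. The powers $\tilde R^{\otimes m}$ and $R^{\otimes m}$ are within distance $m\xi$.

Let $M=\lceil|\Omega|^m/\xi\rceil$. Replace each $x\in\Omega^m$ by a cloud of $\lceil M\mu^{\otimes m}(x)\rceil$ vertices. The total number $n$ of vertices satisfies $M\le n\le(1+\xi)M$.

Draw $(x,y)\sim\tilde R^{\otimes m}$, and then independent uniform vertices from the clouds of $x$ and $y$. For $u\ne v$, let $w(u,v)$ be the probability of obtaining $\{u,v\}$. The two vertices coincide with probability at most $|\Omega|^m/M\le\xi$, so $1-\xi\le W\le1$.

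**Yes case.** We have $\langle1_{S_l},L1_{S_l}\rangle\le2/q$. Jensen's inequality, applied in an eigenbasis of $L$, gives
$$\langle1_{S_l},e^{-TL}1_{S_l}\rangle\ge e^{-2T}/q.$$
So a pair drawn from $R$ lies in a single part with probability at least $e^{-2T}=(\ln k)^{-2C_0}$.

For $i\le m$ and $l\le q$, create a cluster containing the clouds of all $x$ with $x_i\in S_l$. Its size is at most $M/q+|\Omega|^m\le(1/q+\xi)n$. Place these $mq\le k$ clusters directly below the root, with their vertices as children.

The edges lying in no cluster weigh at most $(1-e^{-2T})^m+m\xi\le1/k+m\xi$. For every other edge, all minimal common ancestors are among these clusters. Hence
$$H^D(G)\le\Big(\frac1q+\frac1k+(m+1)\xi\Big)n\le\frac{(\ln k)^{O(1)}}k\,nW.$$

**No case.** We claim that all $f,g:\Omega^j\to[0,1]$ satisfy
$$\mathbb E_{(x,y)\sim R^{\otimes j}}\,f(x)g(y)\le\|f\|_p\|g\|_p+j\xi.\tag{5}$$
For $j=1$ this is Lemma 4.3. For larger $j$, condition on the last coordinates and use induction. Then apply Lemma 4.3 to the $[0,1]$-valued functions $x_j\mapsto\|f(\cdot,x_j)\|_p$ and $y_j\mapsto\|g(\cdot,y_j)\|_p$. This proves (5).

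Let $|S|\le tn$ with $t\le1$, and let $f(x)$ be the fraction of the cloud of $x$ that lies in $S$. Then $\mathbb Ef^p\le\mathbb Ef\le|S|/M\le(1+\xi)t$. By (5),
$$w(S)\le((1+\xi)t)^{2/p}+2m\xi\le t^{2/p}+(2m+3)\xi.$$
So $k$ such sets contain weight at most $kt^{2/p}+O(1/k)$. Lemma 2.3 gives
$$\frac{H^D(G)}n\ge\int_0^{k^{-p/2}}\big(1-kt^{2/p}-O(1/k)\big)\,dt=k^{-p/2}\Big(\frac2{2+p}-O(1/k)\Big).$$
Since $p\to1$ and $k^{-p/2}=k^{-1/2}e^{-1/(2\ln k)}$, the right side is $(2/3-o(1))/\sqrt k$.

The two inapproximability bounds follow by dividing the bounds on the optima in the two cases. $\square$

## 5. Conclusions and future work

**Conclusions.** Under SSEH, the approximation threshold of $k$-HOC-D is $1-\frac{2/3+o(1)}{\sqrt k}$. The threshold of $k$-HOC-P is $\sqrt k$ up to polylogarithmic factors. All the algorithmic guarantees are unconditional.

**Future work.** We do not claim that the constants for small $k$ or for 2-OC-D are optimal. The running time of Algorithm 1 has a very large exponent, and a practical algorithm with a similar guarantee would be useful. The polylogarithmic gap for the primal problem also remains.

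## References

- Ahmadian, Chatziafratis, Epasto, Lee, Mahdian, Makarychev, Yaroslavtsev. Bisect and conquer: hierarchical clustering via Max-Uncut Bisection. arXiv, 2019.
- Alon, Azar, Vainstein. Hierarchical clustering: a 0.585 revenue approximation. COLT, 2020.
- Bakry, Gentil, Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Barak, Brandão, Harrow, Kelner, Steurer, Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.
- Dasgupta. A cost function for similarity-based hierarchical clustering. STOC, 2016.
- Diaconis, Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.
- Farhadi, Gupta, Sun, Tetali, Wigal. Hardness and approximation of submodular minimum linear ordering problems. arXiv:2108.00914, 2021.
- Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 1980.
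- Füredi. Covering pairs by $q^2+q+1$ sets. *J. Combin. Theory A*, 1990.
- Gallo, Grigoriadis, Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.*, 1989.
- Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- Houdré. Mixed and isoperimetric estimates on the log-Sobolev constants of graphs and Markov chains. *Combinatorica*, 2001.
- Ledoux. A simple analytic proof of an inequality by P. Buser. *Proc. AMS*, 1994.
- Maekawa. A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. *ACM TOCS*, 1985.
- Mills. Covering designs I: coverings by a small number of blocks. *Ars Combin.*, 1979.
- Moseley, Wang. Approximation bounds for hierarchical clustering: average linkage, bisecting k-means, and local search. NeurIPS, 2017.
- Pan, Chen, Long, Fan. Hierarchical overlapping clustering on graphs: cost function, algorithm and scalability. ICML, 2025.
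- Raghavendra, Steurer. Graph expansion and the unique games conjecture. STOC, 2010.
- Raghavendra, Steurer, Tulsiani. Reductions between expansion problems. CCC, 2012. Numbering as in arXiv:1011.2586.
- Raghavendra, Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012. Numbering as in arXiv:1110.1064.
- Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Oper. Res.*, 1975.

## A. Supplement to the algorithms: proof of Theorem 3.2

Assume $n\ge10^5$, and divide the objective (1) by $n$. Fix an optimal partition $(A,B,C)$ with sizes $an,bn,cn$ and value $\mathrm{OPT}$. By symmetry assume $c\ge a$, and put $\sigma=a+c=1-b$.

### A.1. Values of the candidates

**Candidate (a).** Each pair of an edge and a third vertex earns $\frac1{\sqrt6}(1-\frac26)=\frac2{3\sqrt6}$ per unit weight in expectation. The expected value is therefore $\frac2{3\sqrt6}(1-\frac2n)>0.272$. Since $\mathrm{OPT}\le c$, this proves the theorem when $c\le0.408$. From now on assume $c>0.408$.

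**Candidate (b).** Put $x=s/n$. Up to an error of $\big||S|/n-x\big|$, the value is
$$(1-x)w(S)+x\,w(V\setminus S)=\tfrac12(1-\mathrm{cut}(S))+(\tfrac12-x)(\mathrm{vol}(S)-1).$$
In expectation, the rounding preserves the second term and keeps at least $0.85$ of the first. Multiplying the first term by $0.85$ turns the expression into $\Psi_x(S)$. So the expected value is at least $\max_{|S|=s}\Psi_x(S)-2\epsilon$.

**Candidate (c).** Given $S$, a third vertex outside $S$ earns $1/2$ in expectation for an edge touching $S$, and $1/4$ for any other edge. The edges touching $S$ weigh $(\mathrm{vol}(S)+\mathrm{cut}(S))/2$. The conditional expected value is thus at least
$$\frac14\Big(1-\frac{|S|+2}n\Big)\Big(1+\frac{\mathrm{vol}(S)+\mathrm{cut}(S)}2\Big).$$
In expectation, the rounding preserves the volume and keeps at least $0.85$ of the cut. Also $(\mathrm{vol}(S)+0.85\,\mathrm{cut}(S))/2=w(S)+(1-\delta)\,\mathrm{cut}(S)$. So the expected value is at least $\max_{|S|=s}\Psi'_x(S)-2\epsilon-1/n$.

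Put
$$R_1=\Psi_{a+b}(A\cup B),\qquad R_2=\Psi_a(A),\qquad R_3=\Psi'_b(B).$$
The output has expected value at least $\max_iR_i-3\cdot10^{-5}$. It suffices to show that $\max_iR_i\ge\frac23\mathrm{OPT}+4\cdot10^{-5}$.

### A.2. A convex combination

Each of $\mathrm{OPT},R_1,R_2,R_3$ is linear in the total weights of the six edge types, which sum to one. The coefficients are as follows.

| Type | $\mathrm{OPT}$ | $R_1$ | $R_2$ | $R_3$ |
|---|---|---|---|---|
| $AA$ | $c$ | $c-\delta$ | $c+b-\delta$ | $\sigma/4$ |
| $AB$ | $c$ | $c-\delta$ | $0$ | $(2-\delta)\sigma/4$ |
| $BB$ | $\sigma/2$ | $c-\delta$ | $a-\delta$ | $\sigma/2$ |
| $BC$ | $a$ | $0$ | $a-\delta$ | $(2-\delta)\sigma/4$ |
| $CC$ | $a$ | $a+b-\delta$ | $a-\delta$ | $\sigma/4$ |
| $AC$ | $0$ | $0$ | $0$ | $\sigma/4$ |

Let $t=(c-a)/\sigma\in[0,1]$, so that $c/\sigma=(1+t)/2$ and $a/\sigma=(1-t)/2$. Set
$$\lambda_3=\frac12-\frac t4,\qquad\lambda_2=\max\Big\{\frac14-\frac{3t}8,\frac1{16}\Big\},\qquad\lambda_1=1-\lambda_2-\lambda_3.$$
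Let $\Delta_{XY}$ be the coefficient of type $XY$ in $\big(\sum_i\lambda_iR_i-\frac23\mathrm{OPT}\big)/\sigma$. We show that every $\Delta_{XY}$ is at least $10^{-4}$.

**Types $AA$ and $CC$.** Using $1/\sigma=1+b/\sigma$, we get
$$\Delta_{AA}=(1-\lambda_3)\Big(\frac{1+t}2-\delta\Big)+\frac{\lambda_3}4-\frac{1+t}3+\frac b\sigma\big(\lambda_2-\delta(1-\lambda_3)\big).$$
The formula for $\Delta_{CC}$ has $1-t$ in place of $1+t$, and $\lambda_1$ in place of $\lambda_2$. In both formulas the last term is nonnegative, because $\lambda_1,\lambda_2\ge\frac1{16}>\frac34\delta$. Hence
$$\Delta_{AA}\ge0.00416-0.0396t+0.125t^2>0.001,$$
$$\Delta_{CC}\ge0.00416+0.127t-0.125t^2>0.004.$$

**Types $AB$ and $BC$.** Since $c>0.408$, we have $\delta/\sigma=\delta(1+t)/(2c)\le0.092(1+t)$. Therefore
$$\Delta_{AB}\ge0.408(1+t)\lambda_1+0.48125\lambda_3-\frac{1+t}3,$$
$$\Delta_{BC}\ge(0.408-0.592t)\lambda_2+0.48125\lambda_3-\frac{1-t}3.$$
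For $t\le1/2$ we have $\lambda_1=\frac14+\frac{5t}8$. Expanding and minimizing the quadratics gives
$$\Delta_{AB}\ge0.00929-0.09665t+0.255t^2>0.0001,$$
$$\Delta_{BC}\ge0.00929-0.088t+0.222t^2>0.0005.$$
For $t\ge1/2$ we have $\lambda_1=\frac7{16}+\frac t4$, and
$$\Delta_{AB}\ge0.085-0.174t+0.102t^2>0.01,\qquad\Delta_{BC}\ge0.176t-0.068\ge0.02.$$

**Types $BB$ and $AC$.** From the table,
$$\Delta_{BB}=\Delta_{AB}+\Delta_{BC}+\tfrac13-0.4625\lambda_3>0.1,\qquad\Delta_{AC}=\lambda_3/4\ge\tfrac1{16}.$$

It follows that $\max_iR_i\ge\sum_i\lambda_iR_i\ge\frac23\mathrm{OPT}+10^{-4}\sigma$. Since $\sigma>0.4$, the theorem follows. $\square$

## B. Supplement to the hardness result: proof of Lemma 4.3

Write
$$\mathcal E(f,g)=\langle f,Lg\rangle=\frac1{2\varepsilon}\,\mathbb E_{(x,y)\sim Q}\big[(f(x)-f(y))(g(x)-g(y))\big],$$
and $\mathcal E(f)=\mathcal E(f,f)$. For $h\ge0$, let $\mathrm{Ent}(h)=\mathbb E[h\ln h]-\mathbb Eh\,\ln\mathbb Eh$. All implied constants in this appendix are absolute.

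### B.1. Isoperimetry with an additive error

The derivative of $\Pr[X\ge z,Y\ge z]$ with respect to the correlation is the joint Gaussian density at $(z,z)$. Since $\arccos(1-\varepsilon/2)\ge\sqrt\varepsilon$, we get
$$\Pr[X\ge z>Y]=\int_{1-\varepsilon/2}^1\frac{e^{-z^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds\ge\frac{\sqrt\varepsilon}{2\pi}\,e^{-z^2/(2-\varepsilon/2)}.$$
As $\varepsilon\to0$, the last exponential tends to $e^{-z^2/2}$ uniformly in $z$. By the standard Gaussian tail estimate, there is an absolute $c_0>0$ such that $e^{-z^2/2}/(2\pi)\ge c_0\nu\sqrt{\ln(1/\nu)}$ whenever $\nu=\Pr[X\ge z]\le1/2$.

Fix $0<\eta\le1/2$. If $\varepsilon=\gamma$ is small enough in terms of $\eta$, the No case therefore gives
$$Q(S\times\bar S)\ge\sqrt\varepsilon\,\Big(c_0\,\mu(S)\sqrt{\ln(1/\mu(S))}-\eta\Big)\quad\text{whenever }\mu(S)\le\tfrac12.\tag{6}$$

### B.2. A logarithmic Sobolev inequality for bounded functions

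**Lemma B.1.** There is an absolute constant $C_0$ such that (6) implies
$$\mathrm{Ent}(f^2)\le C_0\big(\mathcal E(f)+\sqrt\eta\big)\qquad\text{for all }f:\Omega\to[0,1].$$

*Proof.* **Functions of small support.** Let $h:\Omega\to[0,1]$ satisfy $\mu(h>0)\le e^{-\ell}\le1/2$. Integrate (6) over the level sets $\{h^2>t\}$ for $0\le t\le1$, and apply Cauchy–Schwarz:
$$c_0\sqrt\ell\,\|h\|_2^2-\eta\le\frac1{2\sqrt\varepsilon}\,\mathbb E_Q\big|h(x)^2-h(y)^2\big|\le\sqrt{2\mathcal E(h)}\,\|h\|_2.$$
Multiplying by $2\sqrt\ell/c_0$ and using the AM–GM inequality gives
$$\ell\,\|h\|_2^2\le2c_0^{-2}\,\mathcal E(h)+2c_0^{-1}\eta\sqrt\ell.\tag{7}$$

**Functions supported on at most half the space.** Let $g:\Omega\to[0,1]$ satisfy $\mu(g>0)\le1/2$, and put $\sigma=\|g\|_2$. We claim that
$$\mathrm{Ent}(g^2)+2\sigma^2=O\big(\mathcal E(g)+\sqrt\eta\big).\tag{8}$$
If $\sigma\le\eta$, the left side is at most $\sigma^2(2+\ln\sigma^{-2})=O(\eta)$.

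Otherwise, for integers $1\le j\le\log_2(1/\eta)$, put
$$h_j=\min\{(g-2^j\sigma)_+,\,2^j\sigma\}.$$
Markov's inequality gives $\mu(h_j>0)\le4^{-j}$. Also $\sum_j|h_j(x)-h_j(y)|\le|g(x)-g(y)|$, so $\sum_j\mathcal E(h_j)\le\mathcal E(g)$.

The points with $g<4\sigma$ contribute at most $\sigma^2\ln16$ to $\mathrm{Ent}(g^2)=\mathbb E[g^2\ln(g^2/\sigma^2)]$. Every other point has $2^{j+1}\sigma\le g<2^{j+2}\sigma$ for some $j$ in the above range. At such a point $h_j=2^j\sigma$, and
$$g^2\ln(g^2/\sigma^2)\le16h_j^2\,(j+2)\ln4\le48\,(j\ln4)\,h_j^2.$$
Thus
$$\mathrm{Ent}(g^2)+2\sigma^2\le(2+\ln16)\,\sigma^2+48\sum_j(j\ln4)\,\|h_j\|_2^2.$$
Apply (7) to $g$ with $\ell=\ln2$, and to each $h_j$ with $\ell=j\ln4$. The right side is then $O\big(\mathcal E(g)+\eta\ln^{3/2}(2/\eta)\big)$, which proves (8).

**General functions.** Let $\theta$ be a median of $f$, and put $g_\pm=(f-\theta)_\pm$. Rothaus's lemma (Bakry et al., 2014, Lemma 5.1.4) states that for every constant $\theta$,
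$$\mathrm{Ent}(f^2)\le\mathrm{Ent}((f-\theta)^2)+2\|f-\theta\|_2^2.$$
We have $(f-\theta)^2=g_+^2+g_-^2$ and $\mathcal E(g_+)+\mathcal E(g_-)\le\mathcal E(f)$. The functional $\mathrm{Ent}$ is convex and homogeneous, and hence subadditive. Applying (8) to $g_+$ and $g_-$ completes the proof. $\square$

### B.3. Hypercontractivity

We run Gross's argument and track the error. Let $p'=p/(p-1)$ and $\kappa=\xi/2$, and put
$$u_t=e^{-tL}\max\{f,\kappa\},\qquad r(t)=1+(p-1)e^{4t/C_0}.$$
Then $\kappa\le u_t\le1$, $r(0)=p$, $r(T)=p'$ and $\dot r=4(r-1)/C_0$. Differentiating gives
$$\frac d{dt}\ln\|u_t\|_{r}=\frac1{\mathbb Eu_t^r}\Big(\frac{\dot r}{r^2}\,\mathrm{Ent}(u_t^r)-\mathcal E(u_t,u_t^{r-1})\Big).$$

For $a,b>0$, Cauchy–Schwarz applied to $\int_b^as^{r/2-1}\,ds$ gives
$$(a-b)(a^{r-1}-b^{r-1})\ge\frac{4(r-1)}{r^2}\,(a^{r/2}-b^{r/2})^2.$$
Hence $\mathcal E(u_t,u_t^{r-1})\ge C_0\frac{\dot r}{r^2}\,\mathcal E(u_t^{r/2})$. Lemma B.1, applied to $u_t^{r/2}$, now gives
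$$\frac d{dt}\ln\|u_t\|_r\le\frac{\dot r}{r^2}\,C_0\sqrt\eta\,\kappa^{-p'}\qquad(0\le t\le T).$$

Since $\int_0^T\dot r/r^2\,dt\le1$, we conclude that
$$\|e^{-TL}f\|_{p'}\le\|u_T\|_{p'}\le\exp\big(C_0\sqrt\eta\,\kappa^{-p'}\big)\,(\|f\|_p+\kappa).$$
As $\|f\|_p\le1$, the right side is at most $\|f\|_p+\xi$ once $\eta$ is small enough in terms of $p$ and $\xi$. Choose $\varepsilon$ small enough that (6) holds for this $\eta$. Hölder's inequality and $\|g\|_p\le1$ then give
$$\langle g,e^{-TL}f\rangle\le\|f\|_p\|g\|_p+\xi.$$
This proves Lemma 4.3. $\square$
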